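\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,mdframed,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tauv}{\tau_{\mathrm v}}
\newcommand{\tauc}{\tau_{\mathrm c}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\se}{\mathsf e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newmdenv[linewidth=0.8pt,skipabove=\baselineskip,skipbelow=\baselineskip]{resultbox}

\title{An error floor for time-driven simulation of large random\\
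leaky integrate-and-fire networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-driven simulation of spiking networks relies on the expectation that a small time step gives
nearly correct spike trains. We show that, for randomly coupled recurrent leaky integrate-and-fire
(LIF) networks, this does not hold uniformly in the network size. We consider $n$ current-based
neurons with exponential synapses, independent Brownian currents, and independent weights with
fluctuations of size $g/\sqrt n$. The error is the fraction of neurons whose spike count at a fixed
time is wrong.

For centered, nondegenerate sub-Gaussian weights, bounded drive, any fixed $g>0$, and any step
$h\in[n^{-1+\eps},1]$, every method that sees the Brownian motions only on the grid has error at
least $c(h+g^2)^{1+\eps}$ with probability tending to one. The initial state need only have bounded
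mean square. The same bound holds for dense excitatory--inhibitory networks on the event that their
common input stays bounded. Conversely, for centered Gaussian weights, constant drive, and bounded
i.i.d.\ initial states away from threshold, Euler--Maruyama with a fixed step has error at most
$C(h+g^2)^{1-\eps}$ with probability tending to one. Up to an arbitrarily small loss in the
exponent, its large-network error is therefore first order in $h$ down to a floor $g^2$. The floor
comes from a feedback that turns a fraction $a$ of mismatched neurons into a fraction of about
$g\sqrt a$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation: why network size changes the convergence question}

Leaky integrate-and-fire (LIF) networks are usually simulated on a time grid, with a step $h$ chosen
from the time constants of one neuron. The same step is then used for hundreds or millions of
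neurons. When the object of study is a single-trial spike train, this practice presumes strong
convergence that is uniform in the number of neurons.

Dou, Chen, Lin and Xiao \cite{DCLX} recently analyzed the Euler--Maruyama (EM) scheme for
current-based LIF networks with noisy currents. They split the strong error into a part carried by
matched spike trains and the probability that a neuron ends with the wrong spike count. Under rate,
burst and spike-time-tail hypotheses, they bound this probability by $O(\sqrt{h\log(1/h)})$, for
recurrent as well as feedforward networks. Their constants belong to a fixed network, and they
identify recurrent amplification as a place where a sharper theory is needed.

We ask what happens in a recurrent network of $n$ neurons with random weights of size $g/\sqrt n$.
This is the standard scaling for balanced networks, and the simulations in \cite{DCLX} use it too.
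Centered weights of this size form a matrix of bounded operator norm. For a rate network with a
Lipschitz gain function, Gronwall's inequality then gives strong convergence uniformly in $n$. One
might expect the same of LIF networks, at least for weak coupling. We prove that it fails at every
$g>0$, and that no fixed nonadaptive scheme repairs it.

\subsection{Related work}

\paragraph{Error analysis for time-driven schemes.}
The errors caused by grid-based spike detection, and their reduction by interpolation or exact
subthreshold integration, are studied in \cite{Hansel,ShelleyTao,Morrison}. The model, the scheme and
the mismatch event used here are those of \cite{DCLX}. These works do not give error bounds that are
uniform in the size of a randomly coupled network.

\paragraph{Sensitivity of balanced networks.}
The square-root mechanism behind our result is known at the level of mean-field calculations for
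\emph{binary} neurons. Van Vreeswijk and Sompolinsky \cite{vVS} found that it makes the Lyapunov
exponent infinite. Keup, K\"uhn, Dahmen and Helias \cite{Keup} extended the calculation to stochastic
binary neurons with common noise, and obtained a residual distance proportional to $g^2$. For LIF
networks with inhibitory pulse coupling, linear stability coexists with sensitivity to finite
perturbations \cite{JMT,MW,PTW}. Sensitivity to one extra spike has been measured in cortex
\cite{London}. Rigorous upper bounds on the sensitivity of random feedforward networks in discrete
time appear in \cite{ADK}. Our contribution is to prove the mechanism for a continuous-time recurrent
LIF network, where frozen weights and noise are correlated with the activity they produce, and to
derive two-sided numerical error bounds from it.

\paragraph{Probabilistic tools.}
Lower bounds for all methods based on Brownian increments go back to Clark and Cameron \cite{CC}. We
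use their reduction to two conditionally independent solutions in the form known as coupling of noise
\cite{MGY}. Our anti-concentration step is the antichain argument of Erd\H{o}s \cite{Erdos}, with a
Bernoulli decomposition as in \cite{AGKW}. The use of the unobserved noise of silent neurons is in the
spirit of Sellke's construction for epidemics \cite{Sellke}. The upper bound uses Gaussian
conditioning \cite{Bolthausen} and order preservation for one neuron (compare \cite{Brette}).

\subsection{Contributions and interpretation}

Throughout, the error is the fraction of neurons with a wrong spike count at time $T$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textbf{An error floor for all grid methods.}
For independent nondegenerate sub-Gaussian weights, large $n$ and $n^{-1+\eps}\le h\le1$, every
method based on the Brownian increments has error at least $c(h+g^2)^{1+\eps}$ with high probability.
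A floor also holds for methods using a bounded number of prescribed linear functionals of each
Brownian motion. For centered weights and bounded drive, no hypothesis on the dynamics is needed. For
weights obeying Dale's law, the bound holds on the event that the common input stays bounded.

\item \textbf{A matching upper bound.}
For centered Gaussian weights, constant drive, and bounded i.i.d.\ initial states away from threshold,
the EM error at fixed $h$ is at most $C(h+g^2)^{1-\eps}$ as $n\to\infty$. Both exponents in (i) are
thus optimal up to $\eps$.

\item \textbf{Amplification in arbitrarily short time.}
In the setting of (i), a random perturbation of the currents as small as $n^{-1+\eps}$ changes the
spike counts of a fixed fraction of the neurons within any fixed short time. One extra incoming spike
is more than enough. Hence no exponential growth estimate with constants independent of $n$ can
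control finite perturbations.
\end{enumerate}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm, and $\|\cdot\|_\infty$ for the
supremum in time. Constants $c,C$ may depend on $\tauv,\tauc,\sigma,T,R,K,\eps$, but never on $n$,
$h$ or $g$. The phrase ``for large $n$'' allows dependence on $g$ as well.

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n,\ h,\ g$ & Network size, time step, coupling strength.\\
$N_i,\ N_i^h$ & Exact and EM spike counts of neuron $i$.\\
$\Xi=(\xi_{ij})$ & Normalized random part of the weights.\\
$k$ & Voltage response to a unit jump of the current.\\
$\cB_K$ & Event that the common input current is bounded by $K$.\\
$\alpha(t)$ & Fraction of mismatched neurons between two copies, \eqref{eq:alpha}.\\
$\cN[U]$ & Spike count generated by a free voltage $U$, \eqref{eq:spikemap}.\\
\bottomrule
\end{tabular}
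\end{center}

\subsection{Organization}

Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:lower} proves the
lower bounds and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:disc} discusses what
remains open.

\section{Recurrent current-based LIF network and EM scheme}\label{sec:model}

\subsection{Continuous-time dynamics with reset}

Fix $\tauv,\tauc,\sigma,T>0$, and normalize the reset level to $0$ and the threshold to $1$. For
$1\le i\le n$,
\begin{equation}\label{eq:model}
dv_i=\Bigl(-\frac{v_i}{\tauv}+I_i\Bigr)dt-dN_i,\qquad
dI_i=-\frac{I_i-b(t)}{\tauc}\,dt+\frac{\sigma}{\tauc}\,dB_i+\sum_jW_{ij}\,dN_j .
\end{equation}
The $B_i$ are independent Brownian motions, and $N_i(t)$ counts the times $s\le t$ with
$v_i(s^-)=1$. The positive part $v_i^+$ grows at rate at most $|I_i|$ and drops by $1$ at each spike.
Therefore
\begin{equation}\label{eq:count}
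N_i(t)-N_i(s)\le v_i(s)^++\int_s^t|I_i| .
\end{equation}
By Gronwall's inequality spikes do not accumulate, so \eqref{eq:model} has a unique solution,
constructed spike by spike.

The \emph{free voltage} of a neuron solves its voltage equation with the term $-dN_i$ omitted. It
equals $v_i$ before the first spike. Its response to a unit jump of the current is
\[
k(t)=\int_0^te^{-(t-s)/\tauv}e^{-s/\tauc}\,ds,\qquad 0\le k(t)\le t,\qquad k'(0)=1,
\]
and we set $k=0$ on $(-\infty,0)$. Let
$\cL=\frac{\tauc}{\sigma}(\partial_t+\frac1\tauv)(\partial_t+\frac1\tauc)$. If $\psi\in H^2$,
$\psi(0)=\psi'(0)=0$ and $u=\cL\psi$, then adding $\int_0^\cdot u$ to a Brownian motion $B$ adds
$\psi$ to the noise response $\frac\sigma\tauc\int_0^tk(t-s)\,dB(s)$. We use this together with the
Cameron--Martin formula
\begin{equation}\label{eq:CM}
\E F(B)=\E\Bigl[F\Bigl(B+\int_0^\cdot u\Bigr)\exp\Bigl(-\int u\,dB-\tfrac12\|u\|^2\Bigr)\Bigr].
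\end{equation}

\subsection{Random weights and balance}

\begin{assumption}\label{ass:main}
Fix $R\ge3$ and $0<g\le R$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $W_{ij}=\mu_j+g\,\xi_{ij}/\sqrt n$, where the $\xi_{ij}$ are independent and
\begin{equation}\label{eq:xi}
\E\xi_{ij}=0,\qquad \E e^{\xi_{ij}^2/R^2}\le2,\qquad
\Pp(\xi_{ij}\ge1/R)\ge1/R,\qquad \Pp(\xi_{ij}\le-1/R)\ge1/R .
\end{equation}
\item The numbers $\mu_j$ and the bounded measurable drive $b$ are deterministic and may depend
on $n$.
\item The initial state satisfies $v_i(0)<1$ and $\|v(0)\|^2+\|I(0)\|^2\le Rn$. It may depend on $W$,
and $(W,v(0),I(0))$ is independent of the Brownian motions.
\end{enumerate}
\end{assumption}

The input current shared by all neurons, and the event that the network stays balanced, are
\[
I^{\mathrm c}(t)=\int_0^te^{-(t-s)/\tauc}\Bigl(\frac{b(s)}\tauc\,ds+\sum_j\mu_j\,dN_j(s)\Bigr),
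\qquad
\cB_K=\Bigl\{\sup_{t\le T}|I^{\mathrm c}(t)|\le K\Bigr\}.
\]
We call $|\mu_j|\le R/n$, $|b|\le R$ the \emph{centered case}. There $\Pp(\cB_K)\to1$ for a suitable
$K$, by Lemma~\ref{lem:good}. Assumption~\ref{ass:main} also covers excitatory and inhibitory
Bernoulli columns of size $n^{-1/2}$ with a fixed connection probability in $(0,1)$. For these
networks we do not prove that $\cB_K$ is likely.

The voltage response to the random part of the weights is the linear map
\[
(\cS z)_i(t)=\frac g{\sqrt n}\int_0^tk'(t-s)\,(\Xi z(s))_i\,ds,
\qquad\text{so that}\qquad
(\cS N)_i(t)=\frac g{\sqrt n}\sum_j\xi_{ij}\int_0^tk(t-s)\,dN_j(s).
\]
We need one fact on random matrices \cite[Theorem 4.4.5]{Vershynin}. For a fixed $s\times s'$
submatrix $\Xi'$ of $\Xi$ and $u>0$,
\begin{equation}\label{eq:opnorm}
\Pp\bigl(\|\Xi'\|>C(\sqrt s+\sqrt{s'}+u)\bigr)\le2e^{-u^2}.
\end{equation}

\subsection{Euler--Maruyama and general time-driven methods}

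Let $t_m=mh$. The EM scheme starts from the exact initial state and computes
\[
v_i^{\mathrm{pre}}(t_{m+1})=v_i^h(t_m)+h\bigl(-v_i^h(t_m)/\tauv+I_i^h(t_m)\bigr).
\]
If this value is at least $1$, the count $N_i^h$ increases by one at $t_{m+1}$ and
$v_i^h(t_{m+1})=0$. Otherwise $v_i^h(t_{m+1})=v_i^{\mathrm{pre}}(t_{m+1})$. With $\Delta_m$ denoting
the increment from $t_m$ to $t_{m+1}$,
\[
\Delta_mI_i^h=-\frac h\tauc\bigl(I_i^h(t_m)-b(t_m)\bigr)+\frac\sigma\tauc\Delta_mB_i
+\sum_jW_{ij}\,\Delta_mN_j^h .
\]

A \emph{grid method with step $h$} is any $\R^n$-valued measurable function $\widehat N$ of $W$, the
initial state, the values $B_i(t_m)$, and independent auxiliary randomness. Its cost is unrestricted.
This class contains EM, with or without spike-time interpolation. A \emph{method with $q$ functionals}
sees instead the integrals $\int_0^T\omega_l\,dB_i$, $1\le l\le q$, for deterministic
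$\omega_l\in L^2(0,T)$. Exact integration of the noisy subthreshold dynamics on a grid is of this
type. The error of a method is
\[
\Err(\widehat N)=\frac1n\,\#\{i:\widehat N_i\ne N_i(T)\}.
\]

\subsection{Main results}

Fix $\eps\in(0,\frac12]$ and $K>0$.

\begin{resultbox}
\begin{theorem}[Error floor]\label{thm:lower}
Under Assumption~\ref{ass:main} there is $c>0$ such that the following hold for large $n$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item If $n^{-1+\eps}\le h\le1$, every grid method with step $h$ satisfies
\[
\Pp\Bigl(\cB_K\cap\bigl\{\Err(\widehat N)<c\,(h+g^2)^{1+\eps}\bigr\}\Bigr)\le\exp(-n^{\eps/4}).
\]
\item Every method with $q\le(\log n)^{1/5}$ functionals satisfies the same bound with $h$ replaced
by $0$.
\end{enumerate}
In the centered case the event $\cB_K$ can be omitted.
\end{theorem}
\end{resultbox}

\begin{resultbox}
\begin{theorem}[Large-network error of EM]\label{thm:upper}
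Let the $W_{ij}$ be independent centered Gaussians of variance $g^2/n$, with $0<g\le R$, and let
$b\in[-R,R]$ be a fixed constant. Let the initial states be i.i.d.\ with a fixed law, independent of
$(W,B)$, with $v_i(0)\le1-1/R$ and $v_i(0)^2+I_i(0)^2\le R$. Fix $h\le\min\{1,\tauv,\tauc\}$ with
$T/h\in\mathbb N$. With probability tending to one as $n\to\infty$,
\[
c\,(h+g^2)^{1+\eps}\le\Err\bigl(N^h(T)\bigr)\le\frac1n\|N^h(T)-N(T)\|^2\le C\,(h+g^2)^{1-\eps}.
\]
\end{theorem}
\end{resultbox}

In Theorem~\ref{thm:upper} the neurons are exchangeable, so the expected error equals
$\Pp(N_1^h(T)\ne N_1(T))$. This is the mismatch probability of \cite{DCLX}. It follows that
\[
\liminf_{h\to0}\ \liminf_{n\to\infty}\ \Pp\bigl(N_1^h(T)\ne N_1(T)\bigr)>0\qquad\text{for every }g>0 .
\]
In particular, the hypotheses that give the bound $O(\sqrt{h\log(1/h)})$ in \cite{DCLX} cannot hold
for this ensemble with constants independent of $n$.

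\begin{resultbox}
\begin{theorem}[Amplification in a short time]\label{thm:kick}
Let Assumption~\ref{ass:main} hold. Let $\zeta_i=\bar\zeta+\xi_{i0}$, where $|\bar\zeta|\le R$ and the
$\xi_{i0}$ are i.i.d., satisfy \eqref{eq:xi}, and are independent of everything else. Run a second
copy of the network with the same data and noise, but add $\delta\zeta_i$ to its $i$th current at
time $T-\tau$. For every sufficiently small $\tau>0$ there is $c_\tau>0$ with the following property.
For large $n$ and $n^{-1+\eps}\le\delta\le1$, the probability that both copies satisfy $\cB_K$ and
fewer than $c_\tau g^{2+\eps}n$ neurons have different spike counts at time $T$ is at most
$\exp(-n^{\eps/4})$. In the centered case the condition $\cB_K$ can be omitted.
\end{theorem}
\end{resultbox}

One extra spike from an outside neuron corresponds to $\delta=g/\sqrt n$.

\section{Strong error: lower bounds via amplification of spike mismatch}\label{sec:lower}

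\subsection{Intuition: a square-root feedback}

Suppose that a fraction $a$ of the neurons fire in one copy of the network and stay silent in
another. Their weights have random signs, so they shift a typical voltage by about $g\sqrt a$. A
neuron whose voltage peaks within that distance of threshold then fires in one copy only. This
suggests the recursion $a\mapsto g\sqrt a$. Its stable fixed point is $g^2$, and starting from $1/n$
it comes close to that point in about $\log\log n$ steps. These steps can be fitted into a fixed time
interval.

The difficulty is that the spikes depend on the weights and on the noise, so the rest of the network
might cancel the perturbation. We handle the noise by an exact factorization over silent neurons
(Lemma~\ref{lem:count}). We handle the weights by a union bound over all spike patterns in a short
window (Lemma~\ref{lem:spread}).

\subsection{Two copies of the network}

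Put $\beta=\eps/20$ and $\eta=\beta/120$. Let $\tau\le\min\{1,T/2\}$ and $T_0=T-\tau$. We compare the
network with a second copy, marked by tildes, which has the same weights and the same history up to
$T_0$. Its noise is changed in one of two ways.
\begin{enumerate}[leftmargin=2.6em]
\item[(R)] \emph{Resampling.} Take a deterministic $w\in L^2$ with $\|w\|=1$, supported in
$[T_0,T_0+\tau/8]$. Put $\zeta_i=\int w\,dB_i$ and
$d\tilde B_i=dB_i+(\tilde\zeta_i-\zeta_i)w\,dt$, where the $\tilde\zeta_i$ are fresh independent
standard Gaussians. Then $\tilde B_i$ is a Brownian motion, and $(\tilde B_i,\tilde\zeta_i)$ is
independent of $\zeta_i$.
\item[(K)] \emph{Kick.} Add $\delta\zeta_i$ to the $i$th current just after $T_0$, as in
Theorem~\ref{thm:kick}.
\end{enumerate}
In both cases the Brownian increments after $T_0+\tau/8$ are common to the two copies.

\begin{lemma}[A priori bounds]\label{lem:good}
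There are constants $C$ and $d\in(0,\frac12]$, independent of $\tau$, and an event
$\cG\subset\cB_K\cap\tilde\cB_K$ with $\Pp((\cB_K\cap\tilde\cB_K)\setminus\cG)\le Ce^{-n}$, on which:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\|\Xi\|\le C\sqrt n$, and $\sup_{t\le T}(\|v(t)\|+\|I(t)\|+\|N(t)\|)\le C\sqrt n$ in both
copies;
\item at most $\eta n/2$ neurons have $v_i(T_0)>1-d$.
\end{enumerate}
In the centered case, $\Pp(\cB_K\cap\tilde\cB_K)\ge1-Ce^{-n}$ if $K$ is a large constant.
\end{lemma}

\begin{proof}
(i) Let $O_i$ be the supremum over $[0,T]$ of the absolute value of the part of $I_i$ produced by
the noise and the kick. The $O_i$ are independent and uniformly sub-Gaussian. By Chernoff's bound and
\eqref{eq:opnorm}, we have $\|O\|+\|\Xi\|\le C\sqrt n$ outside an event of probability $Ce^{-n}$. Then
\eqref{eq:model} and \eqref{eq:count} give
\[
\|I(t)\|\le C\sqrt n+\sqrt n\,|I^{\mathrm c}(t)|+C\|N(t)\|,\qquad
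\|N(t)\|\le\sqrt n+\int_0^t\|I(s)\|\,ds .
\]
On $\cB_K$, Gronwall's inequality bounds $I$ and $N$. The bound on $v$ follows from
$|v_i(t)|\le1+|v_i(0)|+\int_0^t|I_i|$. In the centered case
$|I^{\mathrm c}(t)|\le R+R\|N(t)\|/\sqrt n$. The same argument then works without $\cB_K$ and also
bounds $I^{\mathrm c}$.

(ii) A neuron that fires in $(T_0-\ell,T_0]$ and has $v_i(T_0)>\frac12$ satisfies
$\int_{T_0-\ell}^{T_0}|I_i|\ge\frac12$. By (i) there are at most $C\ell n$ such neurons. Fix
$\ell\le T/2$ with $C\ell\le\eta/4$.

Next fix a set $F$ of $\lceil\eta n/4\rceil$ neurons. Condition on $W$, on the history up to
$T_0-\ell$, and on the noise of the neurons outside $F$. If all neurons in $F$ are silent during
$(T_0-\ell,T_0]$, their inputs are those produced by the network with $F$ removed, and these are
determined by the conditioning. Their voltages at $T_0$ then equal known numbers plus independent
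Gaussians of a fixed positive variance. So the probability that they are all silent and end in
$(1-d,1)$ is at most $(Cd)^{|F|}$. There are at most $2^n$ sets $F$, and a small $d$ makes the total
probability at most $e^{-n}$.
\end{proof}

For the rest of this section, time is measured from $T_0$, and $N_i$ counts only the spikes in
$(0,\tau]$. The free voltages started from the state at the new time $0$ are
\[
y_i+f_i+Z_i\qquad\text{and}\qquad y_i+\tilde f_i+\tilde Z_i .
\]
Here $y_i(t)=v_i(0)e^{-t/\tauv}+I_i(0)k(t)$ is the response to that state. The inputs are
\[
f_i=\varphi+(\cS N)_i,\qquad \tilde f_i=\tilde\varphi+(\cS\tilde N)_i,
\]
where $\varphi,\tilde\varphi$ are the responses to $b$ and to the mean weights. On $\cG$ the functions
$\varphi,\tilde\varphi$ vanish at $0$ and are $4K$-Lipschitz, and Cauchy--Schwarz gives
\begin{equation}\label{eq:Sbound}
\sum_i\|(\cS z)_i\|_\infty^2\le Cg^2\int_0^\tau\|z(s)\|^2\,ds .
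\end{equation}
The noise responses $(Z_i,\tilde Z_i)$ are i.i.d.\ copies of a pair $(Z,\tilde Z)$, independent of
$W$ and of the state at time $0$. They satisfy
\begin{equation}\label{eq:chi}
\text{(R):}\quad Z-\tilde Z=(\zeta-\tilde\zeta)\chi,\quad
\chi(t)=\frac\sigma\tauc\int_0^tk(t-s)w(s)\,ds;
\qquad\quad
\text{(K):}\quad\tilde Z-Z=\delta\zeta k .
\end{equation}

Call a triple of continuous functions $(y,f,\tilde f)$ \emph{tame} if
\[
y=ve^{-t/\tauv}+Ik\ \text{ with }\ v\le1-d,\ \ |v|+|I|\le R_1,
\qquad\text{and}\qquad \|f\|_\infty,\|\tilde f\|_\infty\le d/8 .
\]
Call neuron $i$ tame if it is silent in both copies and $(y_i,f_i,\tilde f_i)$ is tame.

\begin{lemma}[A short window]\label{lem:window}
There are constants $R_1$ and $\tau_0>0$ such that, for $\tau\le\tau_0$:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item on $\cG$, each copy has at most $\eta n$ spikes and at least $9n/10$ neurons are tame;
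\item on $[0,\tau]$ we have $k'\ge\frac12$, and $-R_1\le y\le1-d/2$ for every tame triple;
\item $\Pp(\max\{\|Z\|_\infty,\|\tilde Z\|_\infty\}>d/8)\le1/(4R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:count}, a neuron with $v_i(0)\le1-d$ fires at most $d^{-1}\int_0^\tau|I_i|$ times, and
any other neuron at most $1+\int_0^\tau|I_i|$ times. On $\cG$ the total is at most
$\eta n/2+C\tau n/d$. Choose $R_1$ so that on $\cG$ at most $n/50$ neurons have
$|v_i(0)|+|I_i(0)|>R_1$. We have $\|\varphi\|_\infty\le4K\tau$, and
$\sum_i\|(\cS N)_i\|_\infty^2\le C\tau n$ by \eqref{eq:Sbound}; likewise for the second copy. So (i)
holds for small $\tau$. Part (ii) follows from $k'(0)=1$ and $k(t)\le t$. Part (iii) follows from
$\E(\|Z\|_\infty+\|\tilde Z\|_\infty)\le C\tau$.
\end{proof}

From now on $\tau\le\tau_0$ is fixed, and constants may depend on it. We measure the mismatch by
\begin{equation}\label{eq:alpha}
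\begin{gathered}
A(t)=\{i:N_i(t)\ge1,\ \tilde N_i(\tau)=0\},\qquad
\tilde A(t)=\{i:\tilde N_i(t)\ge1,\ N_i(\tau)=0\},\\
\alpha(t)=\frac1n\max\{|A(t)|,|\tilde A(t)|\}.
\end{gathered}
\end{equation}
The function $\alpha$ is nondecreasing, and the two copies end with different spike counts in at
least $\alpha(\tau)n$ neurons. For a \emph{deterministic} triple, the probability that one neuron
joins $A(t)$ is
\[
p_t(y,f,\tilde f)=\Pp\Bigl(\max_{[0,t]}(y+f+Z)\ge1>\max_{[0,\tau]}(y+\tilde f+\tilde Z)\Bigr).
\]
Define $\tilde p_t$ by exchanging the two copies. When we evaluate these functions at the random
triple of a neuron, the probability is still taken over an independent pair $(Z,\tilde Z)$.

\subsection{From mismatch probabilities to mismatched neurons}

\begin{lemma}[Factorization over silent neurons]\label{lem:count}
There is $c_0\in(0,1]$ with the following property. Let $t\le\tau$ and $x\in(0,1]$. Outside an event
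of probability at most $2e^{-xn/8}$, if at least $n/2$ tame neurons satisfy
$(p_t+\tilde p_t)(y_i,f_i,\tilde f_i)\ge x$, then $\alpha(t)\ge c_0x^{1+\beta}$.
\end{lemma}

\begin{proof}
Condition on $W$ and on the state at time $0$. Let $\Lambda$ be the sum of $p_t(y_i,f_i,\tilde f_i)$
over the neurons with $N_i(t)=\tilde N_i(\tau)=0$. We claim that for $a\in(0,1]$ and $\lambda>0$,
\begin{equation}\label{eq:factor}
\Pp\bigl(|A(t)|\le an,\ \Lambda\ge\lambda\bigr)\le(e/a)^{an}e^{-\lambda}.
\end{equation}

For a set $S$ of neurons, let $f_i^S,\tilde f_i^S$ be the inputs to neuron $i$ when only the neurons
of $S$ are allowed to fire. These depend only on the noise of the neurons in $S$. Considering the
first spike outside $S$ shows that no neuron outside $S$ fires during $[0,t]$ if and only if
$y_i+f_i^S+Z_i<1$ on $[0,t]$ for all $i\notin S$. In that case $f_i=f_i^S$ on $[0,t]$. The same holds
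in the second copy.

Let $\tilde S$ be the set of neurons that fire in the second copy during $[0,\tau]$. Then
\[
\{\tilde S=S\}=E_S\cap\bigcap_{i\notin S}Q_i,\qquad
Q_i=\{y_i+\tilde f_i^S+\tilde Z_i<1\text{ on }[0,\tau]\},
\]
where $E_S$ is the event that every neuron of $S$ fires in the second copy restricted to $S$. Given
the noise of $S$, the event $E_S$ is determined and the $Q_i$ are independent. Call their conditional
probabilities $\pi_i$.

Fix $F$ disjoint from $S$. On $\{\tilde S=S,\ A(t)=F\}$, every $i\notin S\cup F$ also satisfies
\[
Q_i'=\{y_i+f_i^{S\cup F}+Z_i<1\text{ on }[0,t]\},
\]
and $\Lambda=\sum_{i\notin S\cup F}p^i$ with $p^i=p_t(y_i,f_i^{S\cup F},\tilde f_i^S)$. Given the noise
of $S\cup F$, the $p^i$ are determined. The events $Q_i\cap Q_i'$, $i\notin S\cup F$, are then
independent, with probabilities $\pi_i-p^i\le\pi_ie^{-p^i}$. Hence
\[
\Pp\bigl(\tilde S=S,\ A(t)=F,\ \Lambda\ge\lambda\bigr)
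\le e^{-\lambda}\,\E\Bigl[\mathbf 1_{E_S}\prod_{i\in F}\mathbf 1_{Q_i}\prod_{i\notin S\cup F}\pi_i\Bigr]
=e^{-\lambda}\,\Pp(\tilde S=S).
\]
Summing over $S$, and over the at most $(e/a)^{an}$ sets $F$ with $|F|\le an$, proves
\eqref{eq:factor}. The same bound holds for $\tilde A(t)$ and the corresponding sum $\tilde\Lambda$.

Under the hypothesis of the lemma, $\max\{\Lambda,\tilde\Lambda\}\ge xn/4$. Take $\lambda=xn/4$ and
$a=c_0x^{1+\beta}$, with $c_0$ so small that $a\log(e/a)\le x/8$ for all $x\in(0,1]$.
\end{proof}

\subsection{From input differences to mismatch probabilities}

For an interval $J=[t',t'']$ let $\phi_J(t)=\sin^2(\pi(t-t')/|J|)\mathbf 1_J(t)$. The set where
$\phi_J\ge\frac12$ is the middle half $J^\circ$ of $J$. For continuous $F$ define
\[
\Theta_J(F)=\min_{t\in J^\circ}\frac{1-F(t)}{\phi_J(t)} .
\]
This is the height of the bump needed to bring $F$ to threshold on $J^\circ$. The functional
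$\Theta_J$ is $2$-Lipschitz in the supremum norm. If $F$ increases by at least $s\ge0$ on $J^\circ$,
then $\Theta_J(F)$ decreases by at least $s$. Call a deterministic pair $(f,\tilde f)$
\emph{$\Delta$-separated on $J$} if
\[
\Pp\bigl(|\Theta_J(f+Z)-\Theta_J(\tilde f+\tilde Z)|\ge\Delta\bigr)\ge1/R .
\]

\begin{lemma}[A threshold excursion detects separation]\label{lem:bump}
Let $J=[t',t'']\subset[\tau/4,\tau]$. If $(y,f,\tilde f)$ is tame and $(f,\tilde f)$ is
$\Delta$-separated on $J$, then
\[
(p_{t''}+\tilde p_{t''})(y,f,\tilde f)\ge e^{-C/|J|^3}\Delta .
\]
\end{lemma}

\begin{proof}
Let $\rho$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,\tau/8]$ and to $1$ on
$[\tau/4,\tau]$. For $\theta\in[\frac12,\frac32]$ put $\psi_\theta=-\rho y+\theta\phi_J$. Then
$\cL\psi_\theta=u_0+\theta u_1$, where $u_0,u_1$ vanish on $[0,\tau/8]$ and
$\|u_0\|^2+\|u_1\|^2\le C|J|^{-3}$. Shifting the common Brownian increments by $u_0+\theta u_1$ adds
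$\psi_\theta$ to both $Z$ and $\tilde Z$.

Write $\Theta=\Theta_J(f+Z)$ and $\tilde\Theta=\Theta_J(\tilde f+\tilde Z)$. Let $E$ be the event that
\[
|\Theta-\tilde\Theta|\ge\Delta,\qquad \|Z\|_\infty,\|\tilde Z\|_\infty\le d/8,\qquad
\Bigl|\int u_l\,dB\Bigr|\le\sqrt{8R}\,\|u_l\|\quad(l=0,1).
\]
By Lemma~\ref{lem:window}(iii) and Chebyshev's inequality, $\Pp(E)\ge1/(2R)$.

On $E$ we have $|f+Z|\le d/4\le\frac14$, so $\Theta\in[\frac34,\frac54]$. The shifted free voltage is
$(1-\rho)y+f+Z+\theta\phi_J$. Outside $J$ it is at most $1-d/4$. On $J\setminus J^\circ$ it is less
than $\frac14+\frac34=1$. On $J^\circ$ it reaches $1$ if and only if $\theta\ge\Theta$. The same
statements hold for the second copy. So if $\theta$ lies strictly between $\Theta$ and $\tilde\Theta$,
one shifted copy fires in $J$ and the other is silent on $[0,\tau]$.

On $E$ the density in \eqref{eq:CM} is at least $e^{-C/|J|^3}$. For each $\theta$ we obtain
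\[
p_{t''}+\tilde p_{t''}\ge e^{-C/|J|^3}\,
\Pp\bigl(E\cap\{\theta\text{ is strictly between }\Theta\text{ and }\tilde\Theta\}\bigr).
\]
Integration over $\theta\in[\frac12,\frac32]$ gives the lower bound $e^{-C/|J|^3}\Delta/(2R)$. Since
$|J|\le1$, the factor $1/(2R)$ can be absorbed into $C$.
\end{proof}

\subsection{From mismatched neurons to input differences}

The first lemma is a version of the inequalities in \cite{Erdos,AGKW}.

\begin{lemma}[Monotone anti-concentration]\label{lem:sperner}
Let $(\xi_j)_{j\in A}$ be independent and satisfy \eqref{eq:xi}. Let $H:\R^A\to\R$ be continuous, and
suppose that increasing any coordinate by $u\ge0$ decreases $H$ by at least $su$, where $s>0$. Then
$H(\xi)$ lies in a given interval of length $\ell$ with probability at most
$C(1+\ell/s)|A|^{-1/2}$.
\end{lemma}

\begin{proof}
The law of $\xi_j$ is a mixture $\frac1R\nu_j^++\frac1R\nu_j^-+(1-\frac2R)\nu_j^0$ of probability
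laws, with $\nu_j^\pm$ supported on $\{\pm x\ge1/R\}$. Let $A'$ be the set of indices that use one of
the first two components. Condition on $A'$, on a sample from each of $\nu_j^+$ and $\nu_j^-$ for
$j\in A'$, and on the other coordinates. Then $H$ is a function of a uniformly random subset of $A'$,
namely the indices that use $\nu_j^+$. Adding an element decreases $H$ by at least $2s/R$.

The subsets for which $H$ lies in a given interval of length $s/R$ therefore form an antichain. By
Sperner's theorem, their probability is at most
$2^{-|A'|}\binom{|A'|}{\lfloor|A'|/2\rfloor}\le(1+|A'|)^{-1/2}$. Since $|A'|$ is binomial with
parameters $|A|$ and $2/R$, we have $\E(1+|A'|)^{-1}\le R/(2|A|)$. Apply Jensen's inequality, and cover
the given interval by at most $1+R\ell/s$ intervals of length $s/R$.
\end{proof}

\begin{lemma}[No spike pattern cancels a mismatch]\label{lem:spread}
There is a constant $a_*>0$ such that the following holds for large $n$. Let
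$n^{-1+\eps/2}\le a\le a_*$, let $J=[t',t'']\subset[0,\tau]$ have length at least $a^\beta$, and put
$\Delta=g\,a^{1/2+2\beta}$. Outside an event of probability at most $e^{-n}$, on
$\cG\cap\{\alpha(t')\ge a\}$ the pair $(f_i,\tilde f_i)$ is $\Delta$-separated on $J$ for at least
$4n/5$ neurons.
\end{lemma}

\begin{proof}
\emph{Step 1: a finite family of patterns.}
The $4K$-Lipschitz functions on $[0,\tau]$ that vanish at $0$ have a $\Delta/8$-net in the supremum
norm with at most $e^{C/\Delta}$ elements, for example piecewise linear lattice paths. Since
$\Delta\ge gn^{-3/5}$, this number is at most $e^{n/2}$ for large $n$.

A \emph{pattern} specifies, for each copy, an element of this net and at most $\eta n$ spikes, with
multiplicity, at times in $a^2\mathbb Z\cap[0,\tau]$. There are at most $2n/a^2$ pairs of a neuron and
a time. So the spikes of one copy can be chosen in at most
$(3e/(\eta a^2))^{\eta n}\le a^{-3\eta n}$ ways if $a_*$ is small. There are thus at most
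$e^na^{-6\eta n}$ patterns. A pattern $(\varphi',N',\tilde\varphi',\tilde N')$ defines the inputs
\[
f_i'=\varphi'+(\cS N')_i,\qquad\tilde f_i'=\tilde\varphi'+(\cS\tilde N')_i,
\]
where primes are labels, not derivatives. These inputs depend on $\Xi$ only through its $i$th row.
Call the pattern \emph{mismatched} if there is a set $A$ of at least $an$ neurons that all fire by time
$t'$ in one copy and never fire in the other.

\emph{Step 2: one row and one pattern.}
Fix a mismatched pattern, with $A$ firing in the first copy, say. Fix $i$, and condition on
$(Z,\tilde Z)$ and on $(\xi_{ij})_{j\notin A}$. Then $\Theta_J(\tilde f_i'+\tilde Z)$ is determined.
A spike at a time $s\le t'$ contributes $k(t-s)\ge|J|/8$ at every $t\in J^\circ$, and all other spikes
contribute nonnegative amounts. So $\Theta_J(f_i'+Z)$ decreases in each $\xi_{ij}$, $j\in A$, at rate
at least $g|J|/(8\sqrt n)$. By Lemma~\ref{lem:sperner},
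\[
\Pp\bigl(|\Theta_J(f_i'+Z)-\Theta_J(\tilde f_i'+\tilde Z)|<2\Delta\bigr)
\le C\Bigl((an)^{-1/2}+\frac{a^{2\beta}}{|J|}\Bigr)\le Ca^\beta .
\]
Here we used $(an)^{-1/2}\le n^{-\eps/4}\le a^\beta$, and the probability is over both the row and the
noise. By Fubini's theorem and Markov's inequality, the row fails to make $(f_i',\tilde f_i')$
$2\Delta$-separated with probability at most $Ca^\beta$.

\emph{Step 3: all patterns.}
The rows are independent. The probability that some mismatched pattern has at least $n/10$ failing
rows is therefore at most
\[
e^na^{-6\eta n}\,2^n(Ca^\beta)^{n/10}\le(C'a^{\beta/20})^n\le e^{-n},
\]
because $6\eta=\beta/20$ and $a_*$ is small.

\emph{Step 4: the actual spikes.}
On $\cG\cap\{\alpha(t')\ge a\}$, round all spike times down to $a^2\mathbb Z$, and replace
$\varphi,\tilde\varphi$ by nearest elements of the net. By Lemma~\ref{lem:window}(i) this gives a
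mismatched pattern. We have $\|N_j-N_j'\|_{L^2}\le aN_j(\tau)$, so \eqref{eq:Sbound} gives
\[
\sum_i\|(\cS(N-N'))_i\|_\infty^2\le Cg^2a^2n .
\]
For all but $n/20$ neurons, the rounding error is thus at most $C'ga$, which is at most $\Delta/8$ if
$a_*$ is small. The same holds in the second copy. So for all but $n/10$ neurons,
$\|f_i-f_i'\|_\infty$ and $\|\tilde f_i-\tilde f_i'\|_\infty$ are at most $\Delta/4$. Since $\Theta_J$
is $2$-Lipschitz, $2\Delta$-separation of $(f_i',\tilde f_i')$ then implies $\Delta$-separation of
$(f_i,\tilde f_i)$.
\end{proof}

\subsection{Propagation across time windows}

\begin{proposition}[Amplification]\label{prop:amp}
Let $n^{-1+3\eps/4}\le x_*\le1$, and suppose that
\begin{equation}\label{eq:seed}
(p_{\tau/2}+\tilde p_{\tau/2})(y,f,\tilde f)\ge x_*\qquad\text{for every tame triple.}
\end{equation}
Then, for large $n$,
\[
\Pp\Bigl(\cB_K\cap\tilde\cB_K\cap\bigl\{\alpha(\tau)<c\,(x_*^{1+\eps}+g^{2+\eps})\bigr\}\Bigr)
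\le\exp(-n^{\eps/3}).
\]
\end{proposition}

\begin{proof}
We work on $\cG$ and discard the exceptional event of each lemma we apply.
Lemmas~\ref{lem:window} and~\ref{lem:count} give
\begin{equation}\label{eq:start}
\alpha(\tau/2)\ge c_0x_*^{1+\beta}\ge n^{-1+\eps/2}.
\end{equation}
Let $g_1=\min\{g,1\}$, let $L$ be a large constant, and for $l\ge0$ put
\[
s_l=\frac\tau2\bigl(1+(9/10)^l\bigr),\qquad J_l=[s_{l+1},s_l],\qquad
a_l=\max\bigl\{g_1^{2+\eps}e^{-L(3/2)^l},\ n^{-1+\eps/2}\bigr\}.
\]
Let $l_0=O(\log\log n)$ be the first index with $a_{l_0}=n^{-1+\eps/2}$. We show by downward
induction that $\alpha(s_l)\ge a_l$ for $0\le l\le l_0$. The case $l=l_0$ follows from
\eqref{eq:start}.

Let $l<l_0$ and assume $\alpha(s_{l+1})\ge a_{l+1}$. We have $a_{l+1}\le e^{-L(3/2)^l}$ and
$|J_l|=\frac\tau{20}(9/10)^l$. For large $L$, Lemma~\ref{lem:spread} therefore applies with
$a=a_{l+1}$ and $J=J_l$. At least $7n/10$ neurons are both tame and separated. By
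Lemma~\ref{lem:bump}, each of them has
\[
p_{s_l}+\tilde p_{s_l}\ge x_l:=e^{-C/|J_l|^3}g_1a_{l+1}^{1/2+2\beta}.
\]
Put $\gamma=(1+\beta)(\frac12+2\beta)$. Since $\beta=\eps/20\le1/40$, we have $\gamma\le3/5$ and
$1+\beta+\gamma(2+\eps)\le2+\eps$. Also $(10/9)^3<3/2$. Lemma~\ref{lem:count} now gives
\[
\alpha(s_l)\ge c_0x_l^{1+\beta}\ge e^{-C'(3/2)^l}g_1^{1+\beta}a_{l+1}^\gamma
\ge g_1^{2+\eps}\exp\bigl(-(C'+\tfrac9{10}L)(3/2)^l\bigr),
\]
where $C'$ does not depend on $L$. This is at least $a_l$ if $L\ge10C'$, which completes the
induction.

Thus $\alpha(\tau)\ge e^{-L}g_1^{2+\eps}$. Together with \eqref{eq:start} and $g\le R$, this is the
claimed lower bound. Every use of Lemma~\ref{lem:count} had $x\ge c_0x^{1+\beta}\ge n^{-1+\eps/2}$. The
discarded events therefore have total probability at most $C(l_0+1)\exp(-n^{\eps/2}/8)$.
\end{proof}

\subsection{The initial discrepancy and the lower bounds}

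\begin{proof}[Proof of Theorem~\ref{thm:kick}]
Use (K) and $J=[\tau/4,\tau/2]$. On $J$ we have $k\ge\tau/8$. Given $Z$, the quantity
$\Theta_J(\tilde f+\tilde Z)$ therefore decreases in $\zeta$ at rate at least $\delta\tau/8$, by
\eqref{eq:chi}. The values of $\zeta$ that bring it within $\delta\tau/(16R)$ of $\Theta_J(f+Z)$ lie in
an interval of length $1/R$. By \eqref{eq:xi}, $\zeta$ avoids such an interval with probability at
least $1/R$. So every pair $(f,\tilde f)$ is $c\delta$-separated on $J$. Lemma~\ref{lem:bump} gives
\eqref{eq:seed} with $x_*=c\delta$, and Proposition~\ref{prop:amp} applies. In the centered case, use
the last statement of Lemma~\ref{lem:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\tau=\tau_0$. We use (R) with a direction $w$ that the method cannot observe. Write
$\bar w(t)=\int_0^tw$.

\emph{Step 1: the direction for a grid method.}
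Divide each grid cell into $\lceil32/\tau\rceil$ equal cells, of length $h'\in[ch,\tau/32]$. The number
$M$ of small cells contained in $[0,\tau/8]$ satisfies $Mh'\ge\tau/16$. Let $w$ equal $(Mh')^{-1/2}$ on
the first half of each of these cells, $-(Mh')^{-1/2}$ on the second half, and $0$ elsewhere. Then
$\|w\|=1$. The function $\bar w$ is nonnegative and vanishes at all grid points, and
$\int\bar w=(Mh')^{1/2}h'/4$. Since $k'\ge\frac12$,
\[
\chi(t)=\frac\sigma\tauc\int_0^tk'(t-s)\bar w(s)\,ds\ge ch\qquad\text{on }J=[\tau/4,\tau/2].
\]
Given $(\tilde Z,\tilde\zeta)$, the variable $\zeta$ is standard Gaussian, and $\Theta_J(f+Z)$
decreases in it at rate at least $ch$. As in the previous proof, every pair is $ch$-separated on $J$,
for a smaller $c$. So \eqref{eq:seed} holds with $x_*=ch$.

\emph{Step 2: the direction for a method with $q\ge1$ functionals.}
Divide $[0,\tau/8]$ into $q+1$ equal intervals $J_0,\dots,J_q$. The functions $u_l=\cL\phi_{J_l}$ are
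orthogonal, with $\|u_l\|\le Cq^{3/2}$. Their span contains a unit vector $w$ orthogonal to the $q$
observed functions. After a change of sign, some coordinate of $w$ in the basis $u_l/\|u_l\|$ is at
least $(q+1)^{-1/2}$. At the midpoint $t_*$ of the corresponding interval, $\chi(t_*)\ge cq^{-2}$.

The event $\{\|\tilde Z\|_\infty\le d/8,\ \tilde\zeta\le0\}$ has probability at least $\frac14$. The
event $\{\zeta\chi(t_*)\ge R_1+2\}$ is independent of it and has probability at least $e^{-Cq^4}$. When
both occur, a tame triple has $y+f+Z\ge1$ at $t_*$, and $y+\tilde f+\tilde Z<1$ on $[0,\tau]$. Since
$q^4\le(\log n)^{4/5}$, condition \eqref{eq:seed} holds with $x_*=n^{-1/2}$ for large $n$.

\emph{Step 3: one output cannot match both copies.}
Let $\mathcal H$ be generated by $W$, the initial state, the auxiliary randomness, and the full
Brownian paths with the components $\zeta_i\bar w$ subtracted. By the choice of $w$, the output
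$\widehat N$ is $\mathcal H$-measurable. Given $\mathcal H$, the two copies are independent and
identically distributed.

Let $E=\cB_K\cap\{\Err(\widehat N)<\lambda\}$, and let $\tilde E$ be the same event for the second
copy. On $E\cap\tilde E$ the copies end with different counts in fewer than $2\lambda n$ neurons. Hence
\[
\Pp(E)^2\le\E\bigl[\Pp(E\mid\mathcal H)^2\bigr]=\Pp(E\cap\tilde E)
\le\Pp\bigl(\cB_K\cap\tilde\cB_K\cap\{\alpha(\tau)<2\lambda\}\bigr).
\]
Take $\lambda=c(h+g^2)^{1+\eps}$ in case (a) and $\lambda=cg^{2+2\eps}$ in case (b).
Proposition~\ref{prop:amp} gives $\Pp(E)\le\exp(-n^{\eps/3}/2)$. In the centered case, choose $K$ large
and add the probability $Ce^{-n}$ from Lemma~\ref{lem:good}.
\end{proof}

\begin{remark}[Filtered spike trains]
The proof lets the method know each Brownian path except for one Gaussian coordinate. It also applies
to the readouts $\int_0^Te^{-(T-s)/\tauc}\,dN_i(s)$, in the original time variable. These differ
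between the copies by at least $e^{-\tau/\tauc}$ in each neuron counted by $\alpha(\tau)$. So the
mean-square error of the readouts, averaged over the neurons, obeys the same lower bound.
\end{remark}

\section{Strong error: a matching upper bound for EM}\label{sec:upper}

We return to the time interval $[0,T]$, assume the hypotheses of Theorem~\ref{thm:upper}, and keep
$\beta=\eps/20$. The first inequality of that theorem follows from Theorem~\ref{thm:lower}. The second
holds because counts are integers. It remains to prove the third.

\subsection{The spike map and a backward error estimate}

A continuous free voltage $U$ with $U(0)<1$ produces the voltage
$U(t)-\sum_{s_l\le t}e^{-(t-s_l)/\tauv}$, with spike times and spike count
\begin{equation}\label{eq:spikemap}
s_l=\inf\Bigl\{t\ge0:\ e^{t/\tauv}(U(t)-1)\ge\sum_{l'<l}e^{s_{l'}/\tauv}\Bigr\},\qquad
\cN[U](t)=\#\{l:s_l\le t\}.
\end{equation}
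By induction on $l$, increasing $U$ does not delay any spike. Each term of the sum is at least $1$.
Therefore
\begin{equation}\label{eq:mono}
U\le\bar U\ \Longrightarrow\ \cN[U]\le\cN[\bar U],\qquad\qquad \cN[U](T)\le C(1+\|U\|_\infty).
\end{equation}
Let $Y_i$ be the free voltage of neuron $i$ without coupling. Define
\[
U_i=Y_i+(\cS N)_i,\qquad U_i^h=Y_i+(\cS N^h)_i .
\]
Then $N_i=\cN[U_i]$. The next lemma shows that $N_i^h$ is the exact output of a voltage close to
$U_i^h$. Put $\underline t=h\lfloor t/h\rfloor$, $\Sigma_i(t)=(WN^h(t))_i$, and
\[
H_i=1+\|B_i\|_\infty+\|\Sigma_i\|_\infty,\qquad
Q_i=\max_{t\le T}\Bigl|\int_0^t\bigl(B_i(s)-B_i(\underline s)\bigr)\,ds\Bigr| .
\]

\begin{lemma}[Backward error]\label{lem:backward}
We have $N_i^h=\cN[\bar U_i]$ for a continuous $\bar U_i$ with
$\|\bar U_i-U_i^h\|_\infty\le\kappa_i:=C(hH_i^2+Q_i)$. Moreover, $\|N^h(T)\|\le C\sqrt n$ with
probability tending to one.
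\end{lemma}

\begin{proof}
Extend $I_i^h$ as a step function. Summing the scheme, and arguing as for \eqref{eq:count}, gives
\[
I_i^h(t)=I_i(0)-\frac1\tauc\int_0^{\underline t}(I_i^h-b)+\frac\sigma\tauc B_i(\underline t)+\Sigma_i(t),
\qquad N_i^h(t)\le1+\int_0^t|I_i^h| .
\]
With probability tending to one, $\|W\|\le C$ and $\sum_i\|B_i\|_\infty^2\le Cn$. Gronwall's inequality
in $\R^n$ then bounds $\|N^h(T)\|$.

Now fix $i$ and drop it from the notation. The scalar Gronwall inequality gives
$\|I^h\|_\infty\le CH$, and hence $\|v^h\|_\infty+N^h(T)\le CH$. We have
$\dot U^h=-U^h/\tauv+I^\circ$, where
\[
I^\circ(t)=I(0)-\frac1\tauc\int_0^t(I^\circ-b)+\frac\sigma\tauc B(t)+\Sigma(t).
\]
The function $P(t)=\int_0^t(I^\circ-I^h)$ satisfies
\[
\dot P=-\frac P\tauc-\frac1\tauc\int_{\underline t}^t(I^h-b)
+\frac\sigma\tauc\bigl(B(t)-B(\underline t)\bigr),
\qquad\text{so}\qquad\|P\|_\infty\le C(hH+Q).
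\]

On $[t_m,t_{m+1})$ let $\bar v$ be affine, running from $v^h(t_m)$ to
$\min\{v^{\mathrm{pre}}(t_{m+1}),1\}$. Then $\bar v<1$. Its left limit equals $1$ exactly at the
numerical spike times, where it jumps to $0$. Within each step,
$\dot{\bar v}=-\bar v/\tauv+I^h+r$, with $|r|\le ChH$ on steps without a spike and $|r|\le CH$ on steps
with one. So $\int_0^T|r|\le ChH^2$. The function $\bar U=\bar v+\int_0^te^{-(t-s)/\tauv}dN^h(s)$ is
continuous and satisfies $\cN[\bar U]=N^h$. Finally,
\[
\bar U(t)-U^h(t)=\int_0^te^{-(t-s)/\tauv}(r-\dot P)(s)\,ds,
\]
and an integration by parts in the term with $\dot P$ completes the proof.
\end{proof}

\subsection{Few neurons are sensitive to a small voltage error}

For $0<x<1-U(0)$ put $\Gamma_x[U]=\cN[U+x]-\cN[U-x]$. By \eqref{eq:mono}, the counts produced by any
two free voltages within distance $x$ of $U$ differ by at most $\Gamma_x[U]$.

\begin{lemma}[One neuron with independent input]\label{lem:margin}
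Let $\Sigma$ be a centered Gaussian step process with $\sup_t\E\Sigma(t)^2\le C$, independent of the
initial state and noise of neuron $1$. Let $U(t)=Y_1(t)+\int_0^tk'(t-s)\Sigma(s)\,ds$. Then
$\E\|U\|_\infty^p\le C_p$ for all $p$, and
\[
\E\,\Gamma_x[U](t)^2\le Cx^{1-\beta}\qquad\text{for }t\le T,\ 0<x\le1/(4R).
\]
\end{lemma}

\begin{proof}
At each time, $\dot U$ is a bounded variable plus a centered Gaussian of bounded variance. So
$\|\dot U\|_{L^2}$ and $\|U\|_\infty$ have bounded moments of every order. By \eqref{eq:mono}, so does
$\Gamma_x[U](t)$.

Let $t_*=Tx^{\beta/3}$. Since $U\le1-1/R+\sqrt{t_*}\,\|\dot U\|_{L^2}$ on $[0,t_*]$, the event
$E=\{\max_{[0,t_*]}U>1-1/(2R)\}$ has probability at most $Cx^2$. Choose a smooth $\rho$ with values in
$[0,1]$, vanishing near $0$ and equal to $1$ after $t_*$, with $\|\cL\rho\|\le Ct_*^{-3/2}$. Outside
$E$, none of the voltages $U\pm x$ and $U\pm x\rho$ produces a spike before $t_*$. Hence
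$\Gamma_x[U]=\cN[U+x\rho]-\cN[U-x\rho]$ outside $E$, and the right side is always nonnegative.

The Cameron--Martin formula and Cauchy--Schwarz give
\[
\bigl|\E\,\cN[U\pm x\rho](t)-\E\,\cN[U](t)\bigr|
\le C\bigl(e^{x^2\|\cL\rho\|^2}-1\bigr)^{1/2}\le Cx^{1-\beta/2}.
\]
The event $E$ contributes at most $Cx$, so $\E\,\Gamma_x[U](t)\le Cx^{1-\beta/2}$. H\"older's
inequality and the moment bounds give $\E\,\Gamma_x[U](t)^2\le C(\E\,\Gamma_x[U](t))^{1-\beta/2}$.
\end{proof}

In the network, the input $\Sigma_i$ depends on $B_i$. The scheme, however, applies $W$ to only $T/h$
vectors, and this lets us transfer the lemma. Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit
mass at $T$, and let $p=4/\beta$.

\begin{lemma}[Empirical bounds for the scheme]\label{lem:emp}
With probability tending to one, for all powers of two $x\in[h^{1-\beta},1/(8R)]$,
\[
\frac1n\sum_i\int\Gamma_x[U_i^h]^2\,d\nu\le Cx^{1-\beta},\qquad
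\frac1n\sum_i\|U_i^h\|_\infty^p\le C,\qquad
\frac1n\sum_i\kappa_i^p\le Ch^{p(1-\beta/2)} .
\]
\end{lemma}

\begin{proof}
Let $M=T/h$ and $n\ge M$. The vector $N^h(t_m)$ is determined by the initial state, the Brownian
motions, and $\Xi N^h(t_l)$ for $l<m$. The Gram--Schmidt procedure gives orthonormal vectors
$z_1,\dots,z_M$ with $N^h(t_m)\in\operatorname{span}(z_1,\dots,z_m)$. When $N^h(t_m)$ lies in the
previous span, we choose $z_m$ by any fixed measurable rule. Then $z_m$ is determined by the initial
state, the Brownian motions, and $\Xi z_1,\dots,\Xi z_{m-1}$. By rotation invariance and induction,
$\Xi z_m$ is a standard Gaussian vector given these data.

Hence the vectors $G_i=((\Xi z_m)_i)_{m\le M}$ are i.i.d.\ standard Gaussians in $\R^M$, independent
of the initial state and the Brownian motions. Moreover
\[
\Sigma_i(t_m)=g\,\langle G_i,\vartheta_m\rangle,
\]
where $\vartheta_m\in\R^M$ lists the coordinates of $N^h(t_m)/\sqrt n$. By Lemma~\ref{lem:backward},
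with probability tending to one, $\vartheta=(\vartheta_m)$ lies in the compact set
$\mathcal K=\{\max_m\|\vartheta_m\|\le C\}$. Each of the finitely many averages in the statement has the
form $\frac1n\sum_i\Phi(\vartheta,X_i)$. Here the $X_i=(v_i(0),I_i(0),B_i,G_i)$ are i.i.d., with a law
that does not depend on $n$.

For a deterministic $\vartheta^0\in\mathcal K$, Lemma~\ref{lem:margin} bounds the first two
expectations, also with $2x$ in place of $x$. For the third, $\|\Sigma_i\|_\infty$ is a maximum of $M$
Gaussians of bounded variance, so $\|H_i^2\|_{L^p}\le C\log(e/h)$. The integrals of
$B_i(s)-B_i(\underline s)$ over the steps are independent centered Gaussians of variance $h^3/3$, and
an incomplete step contributes at most $2h\|B_i\|_\infty$. Doob's inequality gives
$\|Q_i\|_{L^p}\le Ch$. So the third expectation is at most $Ch^{p(1-\beta/2)}$.

If $\|\vartheta-\vartheta^0\|\le r$, then $\Sigma_i$ and $U_i^h$ change by at most $Cr\|G_i\|$. As
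$r\downarrow0$, the supremum of $\Phi(\vartheta,X_i)$ over this ball therefore has a limit at most
$\Phi(\vartheta^0,X_i)$, with $2x$ in place of $x$ in the first case. By \eqref{eq:mono} these suprema
are dominated by an integrable variable. So each $\vartheta^0$ has a neighborhood on which the expected
supremum obeys the required bound, with the constant doubled. Cover $\mathcal K$ by finitely many such
neighborhoods, and apply the law of large numbers to each supremum.
\end{proof}

\subsection{Closing the recurrent loop}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\se(t)=\|N(t)-N^h(t)\|^2/n$ and $\bar\se=\int\se\,d\nu$, so that $\se(T)\le\bar\se$. We work on
the events of Lemmas~\ref{lem:good}(i), \ref{lem:backward} and~\ref{lem:emp}. There $\bar\se\le C$. We
may therefore assume that $h+g^2$ is below a small constant, and that $\bar\se>0$.

Apply \eqref{eq:opnorm} with $u^2=2s\log(en/s)+2s'\log(en/s')$, and take a union bound. With
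probability tending to one, every $s\times s'$ submatrix $\Xi'$ of $\Xi$, for all $s,s'$, satisfies
\begin{equation}\label{eq:sub}
\|\Xi'\|\le C\sqrt n\,\bigl((s/n)^{(1-\beta)/2}+(s'/n)^{(1-\beta)/2}\bigr).
\end{equation}

\emph{Step 1: few neurons receive a large input error.}
Let $D_i=\|U_i-U_i^h\|_\infty$. Then
\[
D_i\le C\int_0^T\bigl|(W(N-N^h)(t))_i\bigr|\,dt,\qquad \frac1n\sum_iD_i^2\le Cg^2\bar\se .
\]
For $x>0$ let $S=\{i:D_i>x\}$ and $y=|S|/n$. The vector $N(t)-N^h(t)$ has integer entries, so at most
$n\se(t)$ of them are nonzero. Sum the bound on $D_i$ over $S$, and use Cauchy--Schwarz,
\eqref{eq:sub} and Jensen's inequality:
\begin{equation}\label{eq:xy}
xy\le Cg\sqrt y\int_0^T\bigl(y^{(1-\beta)/2}+\se(t)^{(1-\beta)/2}\bigr)\se(t)^{1/2}\,dt
\le Cg\bigl(y^{1-\beta/2}\,\bar\se^{1/2}+y^{1/2}\,\bar\se^{1-\beta/2}\bigr).
\end{equation}

\emph{Step 2: the resulting count error.}
Let $x$ be as in Lemma~\ref{lem:emp}, and let $S'=\{i:\kappa_i>x\}$. Markov's inequality gives
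$|S'|/n\le Ch^{p\beta/2}=Ch^2$. For $i\notin S\cup S'$, both $U_i$ and $\bar U_i$ are within $x$ of
$U_i^h$, so $|N_i-N_i^h|\le\Gamma_x[U_i^h]$. For the other neurons, \eqref{eq:mono} gives
\[
|N_i-N_i^h|\le C(1+\|U_i^h\|_\infty+\kappa_i+D_i).
\]
Lemma~\ref{lem:emp} and H\"older's inequality yield
\begin{equation}\label{eq:close}
\bar\se\le C_1\bigl(x^{1-\beta}+y^{1-\beta}+h+g^2\bar\se\bigr).
\end{equation}

\emph{Step 3: the choice of $x$.}
Let $y_0=(\bar\se/(4C_1))^{1/(1-\beta)}$. If $y>y_0$, then dividing \eqref{eq:xy} by $y$ and using
$\bar\se\le C$ gives
\[
x\le Cg\bigl(y_0^{-\beta/2}\,\bar\se^{1/2}+y_0^{-1/2}\,\bar\se^{1-\beta/2}\bigr)
\le C_2\,g\,\bar\se^{1/2-2\beta}.
\]
Take for $x$ the smallest power of two exceeding $h^{1-\beta}+C_2g\bar\se^{1/2-2\beta}$. Then
$y\le y_0$. Since $h+g^2$ is small, $x\le1/(8R)$ and $C_1g^2\le\frac14$. The second and fourth terms of
\eqref{eq:close} can now be absorbed into the left side, and we get
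\[
\bar\se\le Ch^{(1-\beta)^2}+C\bigl(g\,\bar\se^{1/2-2\beta}\bigr)^{1-\beta}.
\]
So either $\bar\se\le Ch^{1-2\beta}$, or $\bar\se^{1/2+3\beta}\le Cg^{1-\beta}$. In both cases
$\bar\se\le C(h+g^2)^{1-7\beta}$. Since $7\beta\le\eps$, the theorem follows.
\end{proof}

\section{Discussion}\label{sec:disc}

In a large randomly coupled LIF network, single-trial accuracy is limited by the information that a
time grid carries about the noise. In the setting of Theorem~\ref{thm:upper}, EM is already optimal
among grid methods, up to an arbitrarily small loss in the exponent. Refining the step below $g^2$ does
not lower the order of its large-network error. In the centered case, a grid method whose error tends
to zero at fixed $g$ must use $h\le n^{-1+o(1)}$, and hence at least $n^{2-o(1)}$ grid values of the
Brownian motions. The constant $c$ comes from forced excursions of the noise and may be very small.
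The theorems identify exponents; they do not predict the numerical size of the floor.

\paragraph{Weak error.}
The two copies in the proof of Theorem~\ref{thm:lower} have the same law. The obstruction therefore
says nothing against the accuracy of firing rates or other statistics. We expect weak convergence to
be uniform in $n$ for centered weights, but we have not proved it.

\paragraph{Smaller steps and adaptive schemes.}
We do not determine how small $h$ must be, as a function of $n$, for the error to vanish. Our lower
bounds also do not cover schemes that sample the noise adaptively near threshold, as proposed in
\cite{DCLX}. Theorem~\ref{thm:kick} does show that independent random errors of size $n^{-1+\eps}$ in
the currents already produce the floor.

\paragraph{More general networks.}
For weights obeying Dale's law, our lower bound is conditional on balance. The upper bound is proved
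only for Gaussian weights. Removing these restrictions, and the loss $\eps$ in the exponents, remains
open.

\begin{thebibliography}{99}

\bibitem{AGKW} M. Aizenman, F. Germinet, A. Klein and S. Warzel, \emph{On Bernoulli decompositions for
random variables, concentration bounds, and spectral localization}, Probab. Theory Related Fields, 143
(2009), pp.~219--238.

\bibitem{ADK} E. Araya, M. Datres and G. Kutyniok, \emph{Random spiking neural networks are stable and
spectrally simple}, arXiv:2511.00904, 2025.

\bibitem{Bolthausen} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations
for the Sherrington--Kirkpatrick model}, Comm. Math. Phys., 325 (2014), pp.~333--366.

\bibitem{Brette} R. Brette, \emph{Dynamics of one-dimensional spiking neuron models}, J. Math. Biol.,
48 (2004), pp.~38--56.

\bibitem{CC} J. M. C. Clark and R. J. Cameron, \emph{The maximum rate of convergence of discrete
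approximations for stochastic differential equations}, Lecture Notes in Control and Inform. Sci. 25,
Springer, 1980, pp.~162--171.

\bibitem{DCLX} X. Dou, F. Chen, K. K. Lin and Z.-C. Xiao, \emph{Numerical analysis for
leaky-integrate-fire networks under Euler--Maruyama}, arXiv:2603.10854, 2026.

\bibitem{Erdos} P. Erd\H{o}s, \emph{On a lemma of Littlewood and Offord}, Bull. Amer. Math. Soc., 51
(1945), pp.~898--902.

\bibitem{Hansel} D. Hansel, G. Mato, C. Meunier and L. Neltner, \emph{On numerical simulations of
integrate-and-fire neural networks}, Neural Comput., 10 (1998), pp.~467--483.

\bibitem{JMT} S. Jahnke, R.-M. Memmesheimer and M. Timme, \emph{Stable irregular dynamics in complex
neural networks}, Phys. Rev. Lett., 100 (2008), 048102.

\bibitem{Keup} C. Keup, T. K\"uhn, D. Dahmen and M. Helias, \emph{Transient chaotic dimensionality
expansion by recurrent networks}, Phys. Rev. X, 11 (2021), 021064.

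\bibitem{London} M. London, A. Roth, L. Beeren, M. H\"ausser and P. E. Latham, \emph{Sensitivity to
perturbations in vivo implies high noise and suggests rate coding in cortex}, Nature, 466 (2010),
pp.~123--127.

\bibitem{MW} M. Monteforte and F. Wolf, \emph{Dynamic flux tubes form reservoirs of stability in
neuronal circuits}, Phys. Rev. X, 2 (2012), 041007.

\bibitem{Morrison} A. Morrison, S. Straube, H. E. Plesser and M. Diesmann, \emph{Exact subthreshold
integration with continuous spike times in discrete-time neural network simulations}, Neural Comput.,
19 (2007), pp.~47--79.

\bibitem{MGY} T. M\"uller-Gronbach and L. Yaroslavtseva, \emph{Sharp lower error bounds for strong
approximation of SDEs with discontinuous drift coefficient by coupling of noise}, Ann. Appl. Probab.,
33 (2023).

\bibitem{PTW} M. Puelma Touzel and F. Wolf, \emph{Statistical mechanics of phase-space partitioning in
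large-scale spiking neuron circuits}, arXiv:1703.05205, 2017.

\bibitem{Sellke} T. Sellke, \emph{On the asymptotic distribution of the size of a stochastic
epidemic}, J. Appl. Probab., 20 (1983), pp.~390--394.

\bibitem{ShelleyTao} M. J. Shelley and L. Tao, \emph{Efficient and accurate time-stepping schemes for
integrate-and-fire neuronal networks}, J. Comput. Neurosci., 11 (2001), pp.~111--119.

\bibitem{vVS} C. van Vreeswijk and H. Sompolinsky, \emph{Chaotic balanced state in a model of cortical
circuits}, Neural Comput., 10 (1998), pp.~1321--1371.

\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press,
2018.

\end{thebibliography}
\end{document}
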